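# Nearly optimal monotone computation of the Schur complement matrix in sparse semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujisawa, Kojima and Nakata determined the best way to combine three formulae, row by row, for assembling the Schur complement matrix in primal–dual interior-point methods. We compete instead against all monotone programs, which use no subtraction or division and depend on the data only through its sparsity pattern. For $m$ constraint matrices of order $n$ with $N$ nonzeros in total, let $\mu$ be the least number of multiplications in such a program. For every pattern we construct programs with $O(\mu+N(m+n))$ and $O(\mu\log^6 2N)$ multiplications, in linear and nearly linear time respectively. We also find, up to a constant factor, the largest $\mu$ compatible with prescribed numbers of nonzeros. On some patterns the saving over the earlier rule is a factor of order $n$. Up to logarithms, no monotone program saves more.

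*Keywords:* Interior-point methods; Semidefinite programming; Sparsity; Monotone arithmetic circuits

## 1. Introduction

This paper concerns the cost of computing the HRVW/KSH/M direction [8,13,15] and the NT direction [16] for a sparse semidefinite program. Both require a Schur complement matrix $B$, whose assembly can dominate an iteration. Fujisawa, Kojima and Nakata [6] gave three formulae for a row of $B$. Their Theorem 1 shows that, among row-by-row combinations of these formulae, the cost is least when the constraints are sorted by decreasing number of nonzeros. Later codes refine this scheme. SDPT3 restricts intermediate products to the positions that are needed (see [9]), and DSDP and HDSDP add formulae for constraints of low rank [3,7]; see also [19]. To our knowledge, none of these methods has been compared with the best program outside its own list of formulae. We make that comparison for the class of monotone programs.

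Write $X\bullet Z=\operatorname{Tr}X^{\mathrm T}Z$. Given symmetric $n\times n$ matrices $C$ and $A_1,\dots,A_m\neq O$, we consider

$$
\begin{array}{lll}
\mathcal P:&\text{minimize } C\bullet X&\text{subject to } A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq O,\\
\mathcal D:&\text{maximize } \sum_i b_iy_i&\text{subject to } \sum_i y_iA_i+Z=C,\ Z\succeq O.
\end{array}
$$

Let $f_i$ be the number of nonzeros of $A_i$, numbered so that $f_1\ge\dots\ge f_m$. Put

$$
N=\sum_i f_i,\quad N_i=\sum_{j\ge i}f_j,\quad \bar f_i=\min\{f_i,n\},\quad \bar N=\sum_i\bar f_i,\quad \lambda=1+\lfloor\log_2N\rfloor .
$$

Our lower bounds use the parse-tree method of Jerrum and Snir [10]. That method and its relatives give worst-case bounds for homomorphism polynomials and database queries [4,5,14]. Lemma A.1 is an analogue of the structural result of Fan, Koutris and Zhao [5], adapted to symmetric and repeated variables. Here we obtain nearly matching programs for each individual pattern. For this we borrow the idea of splitting a set into nearly regular parts [1,12] and the covering algorithm of Bar-Yehuda and Even [2]. Methods based on fast matrix multiplication or on approximate Hessians [11,18] lie outside our model, as do methods that factorize the $A_i$.

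Section 2 recalls the directions and defines the model. Section 3 states the results and the new combined formulae. Section 4 gives examples, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2. Search directions

Each direction is obtained from a linear system $B\,dy=r$ with

$$B_{ij}=TA_iU\bullet A_j\qquad(1\le i,j\le m),$$

where $T$ and $U$ are dense symmetric matrices [6]. For the HRVW/KSH/M direction, $T=X$ and $U=Z^{-1}$. For the NT direction, $T$ and $U$ both equal the scaling matrix.

The *pattern* of the problem is the set of $N$ triples

$$E=\{(i,\alpha,\beta):[A_i]_{\alpha\beta}\ne0\}.$$

For $e=(i,\alpha,\beta)$ write $a_e=a_{i\alpha\beta}=[A_i]_{\alpha\beta}$. For $Q,S\subseteq E$ define the *block* $B(Q,S)$ by

$$
B(Q,S)_{ij}=\sum_{(i,\alpha,\beta)\in Q}\ \sum_{(j,\gamma,\varepsilon)\in S}a_{i\alpha\beta}\,a_{j\gamma\varepsilon}\,T_{\alpha\gamma}U_{\beta\varepsilon}. \tag{1}
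$$

Then $B=B(E,E)$ and $B(S,Q)=B(Q,S)^{\mathrm T}$, and blocks are additive over disjoint unions in each argument.

Regard the $a_e$ and the entries of $T$ and $U$ as variables, identified only as symmetry requires. In the NT case we also identify $T$ with $U$. A *monotone program* is a sequence of gates, each of which is a variable, a positive constant, or the sum or product of two earlier gates. Every polynomial $B_{ij}$ must occur among the gates. The variables may take values of either sign when the program is run.

A product is *charged* if neither factor is constant and some factor involves $T$ or $U$. Define

$$\mu(E)=\text{the least number of charged products in a monotone program for }B.$$

Thus additions, scalings and monotone preprocessing of the data are free for our competitors. All results below hold in both the HRVW/KSH/M and the NT case.

The formulae of [6] are monotone. For an overhead constant $\kappa\ge1$, Theorem 1 of [6] gives their optimal weighted multiplication count as

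$$
d_*=\sum_i\min\{\kappa nf_i+n^3+\kappa N_i,\ \ \kappa nf_i+\kappa(n+1)N_i,\ \ \kappa(2\kappa f_i+1)N_i\}.
$$

Since $f_i\le\min\{n^2,N_i\}$, for fixed $\kappa$ we have

$$
d_*=\Theta\Big(\sum_i\big(N_i+\min\{n^3,\bar f_iN_i\}\big)\Big). \tag{2}
$$

## 3. Computing directions

Let $p\in\{1,2,3\}$. For a triple $e$, let $e_p$ be its $p$th coordinate and $e_{-p}$ the pair of its other coordinates. A *$p$-plane* consists of the triples with a given $e_p$, and a *$p$-line* of those with a given $e_{-p}$. Let $P_p(S)$ and $L_p(S)$ be the numbers of $p$-planes and $p$-lines that meet $S$.

A *route* is an ordered pair $(p,q)$ of distinct elements of $\{1,2,3\}$. Each of the six routes is a way of bracketing (1). In the following formulae we form only those terms and entries that the block $B(Q,S)$ needs.

- *Route $(2,3)$.* Compute
$$F_{i\beta\gamma}=\sum_{\alpha:(i,\alpha,\beta)\in Q}a_{i\alpha\beta}T_{\alpha\gamma},\qquad H_{j\gamma\beta}=\sum_{\varepsilon:(j,\gamma,\varepsilon)\in S}a_{j\gamma\varepsilon}U_{\beta\varepsilon},$$
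and then $\sum_{\beta,\gamma}F_{i\beta\gamma}H_{j\gamma\beta}$.
- *Route $(2,1)$.* Compute the same $F$, then $G_{i\gamma\varepsilon}=\sum_\beta F_{i\beta\gamma}U_{\beta\varepsilon}$, and then $\sum_{\gamma,\varepsilon:(j,\gamma,\varepsilon)\in S}G_{i\gamma\varepsilon}a_{j\gamma\varepsilon}$.
- *Route $(3,1)$.* Exchange the roles of $(\alpha,\gamma,T)$ and $(\beta,\varepsilon,U)$ in route $(2,1)$.
- *Routes $(3,2)$, $(1,2)$, $(1,3)$.* Apply the reversed route to $B(S,Q)$ and transpose.

The three stages of route $(p,q)$ use

$$
c_{pq}(Q,S)=|Q|\,P_p(S)+L_p(Q)\,L_q(S)+P_q(Q)\,|S| \tag{3}
$$

multiplications. These bracketings are elementary. The difficulty is to divide $E\times E$ into blocks and to choose their routes. The blocks may cut across the matrices $A_i$.

Theorem 1 describes three such divisions, $\mathcal G_0$, $\mathcal G_1$ and $\mathcal G_2$, which are defined below. Put

$$
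\Phi=N\min\{N,n\}+\bar N\min\{\bar N,n^2\}+\sum_i i f_i .
$$

**Theorem 1.** *The formulae $\mathcal G_0,\mathcal G_1,\mathcal G_2$ are monotone programs for $B$ with the following properties. The implied constants are absolute, and the additions obey the same bounds up to a constant factor.*

(i) *For every pattern $E$, formula $\mathcal G_1$ is set up in time $O(N+n)$ and uses*
$$O\big(\mu(E)+N(m+n)\big)$$
*multiplications. If $E$ is covered by $\tau$ lines, it uses $O(N(\tau+m+n))$. If $m=O(n)$ and every 2-plane contains $O(N/n)$ triples of $E$, then $\mu(E)=\Omega(Nn)$, and $\mathcal G_1$ uses $O(\mu(E))$.*

(ii) *For every pattern $E$, formula $\mathcal G_2$ is set up in time $O(N\lambda^6+n)$ and uses $O(K\mu(E))$ multiplications, where $K\le\lambda^6$ is the number of its layers.*

(iii) *Let $n^2\ge f_1\ge\dots\ge f_m\ge1$. Formula $\mathcal G_0$ uses at most $2\Phi$ multiplications on every symmetric pattern with these counts, and some such pattern has $\mu(E)=\Omega(\Phi)$.*

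The next theorem measures how far the optimum of [6] is from these benchmarks.

**Theorem 2.** *Fix $\kappa$.*

(i) *For every pattern, $d_*=O(n\lambda^{12}\mu(E))$. There are patterns with $m=n$ for which $d_*=\Theta(n^4)$ while $\mathcal G_1$ uses $O(n^3)$ multiplications.*

(ii) *For all counts, $d_*=O(\sqrt n\,\Phi)$. There are counts for which $d_*=\Theta(\sqrt n\,\Phi)$.*

The proofs are given in the Appendix. We now define the three formulae.

**Combined formula $\mathcal G_0$.** Let $E(i)$ be the set of triples of $A_i$. If $\bar N\le n^2$, compute $B(E,E)$ by route $(2,3)$. Otherwise compute $B(E(i),E(i)\cup\dots\cup E(m))$ by route $(2,1)$ for each $i$. This gives the upper triangle of $B$.

**Combined formula $\mathcal G_1$.**

*Step A.* Greedily choose a maximal set $M\subseteq E$ with no two triples on a common line, and let $\nu=|M|$. Partition $E$ into $E^1,E^2,E^3$ so that the $p$-line of each $e\in E^p$ meets $M$. This is possible by maximality.

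*Step B.* Do the following separately for each $p$, with $q,r$ denoting the other two directions. Call the nonempty intersections of $E^p$ with $p$-lines *fibres*. Initially all fibres are active and all lines are unmarked.

In successive rounds, each active fibre in turn *picks* one of its triples whose $q$-line and $r$-line are both unmarked, and marks these two lines. A fibre with no such triple retires. At that moment each of its triples receives a colour $s\in\{q,r\}$ such that its $s$-line is marked.

Number the fibres $S_1,\dots,S_w$ in order of retirement. Let $Q^s_t$ be the set of triples of colour $s$ in $S_1\cup\dots\cup S_t$, with $Q_0^s=\emptyset$.

*Step C.* Compute $B(E^p,E^q)$ by route $(p,q)$ for all $p\neq q$. For each $p$, compute

$$
B(E^p,E^p)=\sum_{s\ne p}\Big(\sum_t B(Q^s_t,S_t)+\sum_tB(Q^s_{t-1},S_t)^{\mathrm T}\Big). \tag{4}
$$

Evaluate each inner sum by route $(s,p)$, sharing partial sums as in Lemma A.3. Add the results.

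For $\mathcal G_2$ we treat lines and planes together as *faces* of six kinds. Kind $s\le3$ means the $s$-lines, and kind $s\ge4$ the $(s-3)$-planes. For $k\in\mathbb Z^6$, a set of triples is *$k$-thick* if every face of kind $s$ that meets it contains at least $2^{k_s}$ of its triples, for each $s$. A union of $k$-thick sets is $k$-thick. Hence every $R\subseteq E$ has a largest $k$-thick subset. It is found in time $O(N)$ by repeatedly deleting faces with too few triples.

**Combined formula $\mathcal G_2$.**

*Step A.* Set $R=E$. Run through $k\in\{0,\dots,\lambda-1\}^6$ in nonincreasing order of $\sum_sk_s$, each time removing from $R$ its largest $k$-thick subset. The nonempty sets removed are the *layers*. They partition $E$, because every set is $0$-thick.

*Step B.* Do the following for each layer $S$. For each route $\rho=(p,q)$, introduce a separate collection of *items*:

- one for each triple of $E$, at price $P_p(S)$;
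- one for each $p$-line meeting $E$, at price $L_q(S)$;
- one for each $q$-plane meeting $E$, at price $|S|$.

To use $\rho$, a triple needs its own item and those of its $p$-line and its $q$-plane.

Visit the triples $e\in E$ in turn. While every route has an item needed by $e$ that is not fully paid, select one such item per route, and pay each of the six the smallest of their outstanding balances. Then assign to $e$ a route whose three items are fully paid. Let $E_\rho^S$ be the set of triples assigned to $\rho$.

*Step C.* Compute $B=\sum_S\sum_\rho B(E^S_\rho,S)$, using route $\rho$ for each block.

In both formulae, Steps A and B are performed once, when the data are read. Only Step C is repeated at each iteration. All operation counts depend on $E$ alone, so one can keep the cheapest of the new formulae and that of [6].

## 4. Operation counts for three examples

### 4.1. Arrow matrices with different centres

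Let $m=n$, and let $A_i$ be nonzero on the diagonal, in row $i$ and in column $i$. Then $f_i=3n-2$, and $N_i=\Theta(n^2)$ for $i\le n/2$. By (2), $d_*=\Theta(n^4)$.

The pattern is covered by the $3n$ lines $(\cdot,\alpha,\alpha)$, $(i,\cdot,i)$ and $(i,i,\cdot)$. Every 2-plane contains $N/n$ triples. By Theorem 1(i), $\mathcal G_1$ uses $O(n^3)$ multiplications, and $\mu(E)=\Theta(n^3)$.

The refinements mentioned in Section 1 do not remove this gap. No $A_i$ has a zero row, so Remark (A) of [6] does not apply. Any $n/2$ of the matrices together occupy $\Omega(n^2)$ positions, so little is saved by restricting products to needed positions. For generic values, every $A_i$ has rank $n$.

### 4.2. A few moderately dense constraints

Let $n$ be a square, $m=\sqrt n$ and $f_i=n^{3/2}$. Then $N=n^2$ and $\bar N=n^{3/2}$, so $\Phi=\Theta(n^3)$. On the other hand, (2) gives $d_*=\Theta(n^{7/2})$. Thus $\mathcal G_0$ saves a factor of order $\sqrt n$ on every pattern with these counts.

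### 4.3. Graph partitioning

The relaxation in [6, Section 4.3] has one full matrix and $n$ matrices with a single diagonal entry, one for each position. Here $d_*=\Theta(n^3)$, and every 2-plane contains $N/n=n+1$ triples. Theorem 1(i) gives $\mu(E)=\Omega(n^3)$. On this pattern the rule of [6] is therefore optimal among monotone programs, up to a constant factor.

## 5. Concluding remarks

(A) The gaps in Theorem 2 cannot be closed by scheduling the formulae of [6] entry by entry. Suppose each entry $B_{ij}=B_{ji}$ may be computed from either index by any of the three formulae, with set-up costs paid once. From index $i$, each formula costs a fixed multiple of $f_j$ per entry. Among the formulae that $i$ uses, take the one with the least multiple $\theta_i$. The schedule costs at least the set-up costs of these formulae plus

$$\sum_i\theta_if_i+\sum_{i<j}\min\{\theta_if_j,\theta_jf_i\}.$$

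Sorting by increasing $\theta_i/f_i$, as in Smith's rule [17], gives a row-by-row schedule of exactly this cost. By Theorem 1 of [6], that cost is at least $d_*$.

(B) The lower bounds concern monotone programs only. Fast matrix multiplication can beat them on dense patterns, and methods that use the values of the data can also beat them. For instance, the full matrix in Section 4.3 has rank one.

(C) The results are asymptotic operation counts. The constants in the lower bounds are large, the tables in Lemma A.3 may occupy $O(N(m+n))$ words, and we report no timings. We do not know whether $O(\mu(E))$ can be attained for every pattern by a program constructed in polynomial time.

## Appendix. Proofs of Theorems 1 and 2

We treat constraint indices and matrix indices as distinct symbols. For a pair $(e,e')\in E\times E$ and a route $(p,q)$, call the quadruples

$$(e,e'_p),\qquad(e_{-p},e'_{-q}),\qquad(e_q,e')$$

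the *first*, *middle* and *last tag*. They correspond to the three terms of (3).

**Lemma A.1.** *There is a set $\Lambda$ of at most $8^4\mu(E)$ quadruples such that every pair in $E\times E$ has a route whose three tags lie in $\Lambda$.*

*Proof.* Take an optimal program and delete the gates on which no output depends. Nothing cancels. So, by induction backwards from the outputs, each gate $v$ has an associated monomial $z$ and output $B_{ij}$ such that $z$ times any monomial of $v$ is a monomial of $B_{ij}$.

In the free abelian group generated by the indices, give $a_{i\alpha\beta}$ the *weight* $[i]+[\alpha]+[\beta]$. Give $T_{\alpha\gamma}$ and $U_{\alpha\gamma}$ the weight $-[\alpha]-[\gamma]$, and add weights under multiplication. Every monomial of $B_{ij}$ has weight $[i]+[j]$, degree two in the data, and degree two in $T,U$ jointly. Hence all monomials of any one gate have the same weight and the same two degrees.

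For a charged product $v=v'v''$, let $V(v)$ be the set of indices with a nonzero coefficient in the weight of $v'$ or of $v''$. All of these occur in a single monomial of an output, so $|V(v)|\le6$.

Call $v$ *exceptional* if each of $v',v''$ has both degrees equal to one and has no matrix index in its weight. The monomials of $v'$ then have the form $a_{i\alpha\beta}T_{\alpha\beta}$ or $a_{i\alpha\beta}U_{\alpha\beta}$. Let $\mathcal X$ be the family of sets $\{\alpha,\beta\}$ that occur, and define $\mathcal Y$ likewise for $v''$.

The monomials of $v$ have degree four, so they are monomials of an output. By (1), each $T$- or $U$-variable in such a monomial shares a matrix index with each data variable. Hence every $x\in\mathcal X$ meets every $y\in\mathcal Y$.

Choose $x_0\in\mathcal X$. For each $\xi\in x_0$, choose $x_\xi\in\mathcal X$ not containing $\xi$, if there is one. Add the elements of these at most three sets to $V(v)$, which previously had at most two elements. Now $|V(v)|\le8$, and

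$$
x\cap y\cap V(v)\ne\emptyset\qquad(x\in\mathcal X,\ y\in\mathcal Y). \tag{5}
$$

Indeed, $y$ contains some $\xi\in x_0$. If $\xi$ lies in all members of $\mathcal X$, then (5) holds. Otherwise $y$ meets $x_\xi$ in a second element, so $y\subseteq V(v)$, and (5) holds again.

Let $\Lambda$ consist of all quadruples whose entries lie in a single set $V(v)$.

Fix $e=(i,\alpha,\beta)$ and $e'=(j,\gamma,\varepsilon)$, and write $a=a_e$, $a'=a_{e'}$, $t=T_{\alpha\gamma}$, $u=U_{\beta\varepsilon}$. Trace the monomial $aa'tu$ backwards from $B_{ij}$. This gives a bracketing of its four factors in which each multiplication takes place at a product gate. If two factors are the same variable, name their occurrences arbitrarily. Note that $at$ has weight $[i]+[\beta]-[\gamma]$, and $atu$ has weight $[i]-[\gamma]-[\varepsilon]$.

Exchanging $e$ with $e'$, or $(\alpha,\gamma,t)$ with $(\beta,\varepsilon,u)$, permutes the routes. Up to these exchanges, the fifteen bracketings fall into five cases. In cases (b)–(e), all three products are charged.

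(a) *The product $aa'$ is formed.* The gate having $aa'$ as a factor is charged, and its set contains all six indices. Any route will do.

(b) *$((at)u)a'$.* The three sets contain $\{i,\alpha,\beta,\gamma\}$, $\{i,\beta,\gamma,\varepsilon\}$ and $\{i,j,\gamma,\varepsilon\}$. For the second set, $\gamma$ either equals $\beta$, which appears in the weight of $u$, or appears in the weight of $at$. These sets give the tags of route $(2,1)$.

(c) *$((at)a')u$.* The first set contains $\{i,\alpha,\beta,\gamma\}$. The second contains $\{i,j,\beta,\gamma,\varepsilon\}$, since $\beta$ either equals $\gamma$ or appears in the weight of $at$. Use route $(2,1)$.

(d) *$((tu)a)a'$.* The second set contains $\{i,\alpha,\beta,\gamma,\varepsilon\}$, and the third contains $\{i,j,\gamma,\varepsilon\}$. Use route $(2,1)$.

(e) *$(at)(a'u)$.* The sets of the inner gates contain $\{i,\alpha,\beta,\gamma\}$ and $\{j,\beta,\gamma,\varepsilon\}$. The set $V$ of the outer gate contains $i$ and $j$. If it also contains $\beta$ and $\gamma$, use route $(2,3)$. Otherwise $\beta=\gamma\notin V$, and the outer gate is exceptional. Applying (5) to $\{\alpha,\beta\}$ and $\{\beta,\varepsilon\}$ gives $\alpha=\varepsilon\in V$. Then the tags $(i,\alpha,\beta,\varepsilon)$, $(i,\alpha,j,\varepsilon)$ and $(\alpha,j,\gamma,\varepsilon)$ of route $(3,2)$ lie in $\Lambda$. □

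**Lemma A.2.** *Put nonnegative masses on the pairs in $E\times E$. Suppose that for each route one of the three tags can be selected so that the pairs sharing any one value of that tag have mass at most $\Delta$ in total. Then the total mass is $O(\Delta\,\mu(E))$.*

*Proof.* Assign each pair to a route supplied by Lemma A.1. The pairs assigned to any one route have mass at most $\Delta|\Lambda|$. □

We record one consequence. Suppose that all 2-planes and 3-planes contain at most $\Delta$ triples of a set $E'\subseteq E$. Put unit masses on $E'\times E'$. Select the first tag if $p\ne1$, and the last tag if $p=1$. Then

$$
\mu(E)=\Omega(|E'|^2/\Delta). \tag{6}
$$

**Lemma A.3.** *Let $Q_1\subseteq\dots\subseteq Q_w\subseteq E$, and let $S_1,\dots,S_w\subseteq E$ be disjoint. For any route $(p,q)$, the sum $\sum_tB(Q_t,S_t)$ can be computed monotonically with at most*

$$\sum_tL_p(Q_t)L_q(S_t)+2N\max\{m,n\}$$

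*multiplications, and a proportional number of additions.*

*Proof.* Apply route $(p,q)$ to every block. The last terms of (3) sum to at most $N\max\{m,n\}$, because the $S_t$ are disjoint. It remains to share the work counted by the first terms. Put $Q_0=\emptyset$.

If $p=2$, that work is the computation of the table $F_{i\beta\gamma}$ for $Q_t$. Maintain the table for all $\gamma$ as $t$ increases, adding the terms $a_{i\alpha\beta}T_{\alpha\gamma}$ when $(i,\alpha,\beta)$ enters $Q_t$. This takes at most $Nn$ multiplications. The case $p=3$ is the same.

If $p=1$, block $t$ produces a table $G^{(t)}_{j\alpha\beta}$, and contributes $a_{i\alpha\beta}G^{(t)}_{j\alpha\beta}$ to entry $(i,j)$ for each $(i,\alpha,\beta)\in Q_t$. Let $t$ decrease, and maintain the sums $\sum_{u\ge t}G^{(u)}_{j\alpha\beta}$, omitting entries that were not formed. For each $(i,\alpha,\beta)\in Q_t\setminus Q_{t-1}$ and each $j$, multiply the current sum by $a_{i\alpha\beta}$ once. This takes at most $Nm$ multiplications. Each entry of each $G^{(t)}$ costs one further addition. □

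Let $\pi_s(S)$ be the number of faces of kind $s$ that meet $S$.

**Lemma A.4.** *Let $S$ be the layer removed for the vector $k$. If $Q\subseteq S$ and $|Q|\ge|S|/6$, then for every kind $s$,*

$$\pi_s(S)\le2^{-k_s}|S|\le2^{35}\pi_s(Q).$$

*Proof.* The first inequality follows from $k$-thickness. For the second, put $k'_s=k_s+31$ and $k'_t=k_t-6$ for $t\ne s$.

Suppose that $Q$ had a nonempty $k'$-thick subset. It would also be $k''$-thick, where $k''_t=\max\{k'_t,0\}$. Therefore $k''\in\{0,\dots,\lambda-1\}^6$. Since $\sum_tk''_t\ge\sum_tk'_t>\sum_tk_t$, that subset would have been removed before $S$, a contradiction.

Consequently $Q$ can be exhausted by repeatedly deleting a face, of some kind $t$, that has fewer than $2^{k'_t}$ remaining triples. No face is deleted twice. Using the first inequality for the five kinds $t\neq s$, we get

$$
\frac{|S|}6\le|Q|\le\sum_t2^{k'_t}\pi_t(Q)\le\frac5{64}|S|+2^{k_s+31}\pi_s(Q).
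$$

The claim follows because $1/6-5/64>1/16$. □

**Proof of Theorem 1(i).** Radix sorting identifies all lines and planes in time $O(N+n)$. Step A takes linear time. So does Step B, since marks are never removed and each fibre needs to scan its triples only once to find its picks. Identity (4) splits the pairs in $S_u\times S_t$ according to whether $u\le t$ or $u>t$, so Step C computes $B$.

We have $L_p(E^p)\le\nu$. By (3), the six blocks $B(E^p,E^q)$ cost at most $6\nu^2+O(N(m+n))$.

Fix $p$, and let $h_t$ be the number of picks made by the fibre $S_t$. Put

$$\Psi_p=\sum_{t,u}\min\{h_t,h_u\}.$$

The fibre $S_t$ retires in round $h_t+1$. By then $S_u$ has made at most $\min\{h_u,h_t+1\}$ picks, and every $s$-line meeting $Q^s_t$ is marked. Each pick marks one $s$-line, and $w\le\nu$. Hence

$$
\sum_tL_s(Q^s_t)\le\sum_{t,u}\min\{h_u,h_t+1\}\le\Psi_p+\nu^2 .
$$

Since $L_p(S_t)=1$, Lemma A.3 bounds the cost of each of the four inner sums in (4) by $\Psi_p+\nu^2+O(N(m+n))$. The total cost is at most

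$$
18\nu^2+4(\Psi_1+\Psi_2+\Psi_3)+O(N(m+n)). \tag{7}
$$

Put unit masses on $M\times M$. For any route, the middle tag determines the pair. So Lemma A.2 gives $\nu^2=O(\mu(E))$.

Next fix $p$, and put mass $1/\max\{h_t,h_u\}$ on each pair consisting of a pick of $S_t$ and a pick of $S_u$. The total mass is $\Psi_p$. A line in a direction other than $p$ contains at most one pick. Every route has such a direction, so its middle tag determines one member of the pair. The other member is either determined too, or ranges over the $h_u$ picks of one fibre $S_u$, each giving mass at most $1/h_u$. Lemma A.2 with $\Delta=1$ yields $\Psi_p=O(\mu(E))$. Now (7) gives the first bound.

If $\tau$ lines cover $E$, then $\nu\le\tau$. Also $\nu\le N$ and $\Psi_p\le w\sum_uh_u\le\nu N$, so (7) gives the second bound.

Finally, suppose that every 2-plane contains $O(N/n)$ triples. By symmetry, so does every 3-plane, and (6) gives $\mu(E)=\Omega(Nn)$. When $m=O(n)$, this absorbs the term $N(m+n)$. □

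**Proof of Theorem 1(ii).** Step A takes time $O(N)$ for each of the $\lambda^6$ vectors. In Step B, each round of payments completes at least one of the 18 items of the current triple, so each layer takes time $O(N)$.

Fix a layer $S$. Any assignment of routes to triples defines a partition $(E_\rho)$ of $E$. By (3), the total price of the items it needs is $\sum_\rho c_\rho(E_\rho,S)$, which we call its cost.

Let $\delta_1,\delta_2,\dots$ be the amounts paid per item in the successive rounds of Step B. The assignment found there needs only fully paid items, so it costs at most $6\sum_l\delta_l$. Any assignment needs at least one of the six items selected in each round, and no item is overpaid. So any assignment costs at least $\sum_l\delta_l$. Step B is therefore optimal within a factor of 6. This is the argument of [2].

It remains to exhibit an assignment of cost $O(\mu(E))$. By Lemma A.1, for each $e\in E$ there are a route $\rho(e)$ and a set $Q_e\subseteq S$ with $|Q_e|\ge|S|/6$ such that the $\rho(e)$-tags of $(e,e')$ lie in $\Lambda$ for all $e'\in Q_e$. Assign $e$ to $\rho(e)$, and consider a route $\rho=(p,q)$. By Lemma A.4, $\Lambda$ contains:

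- at least $2^{-35}P_p(S)$ first tags for each triple in $E_\rho$;
- at least $2^{-35}L_q(S)$ middle tags for each $p$-line meeting $E_\rho$;
- at least $|S|/6$ last tags for each $q$-plane meeting $E_\rho$.

Within each of these three groups the tags are distinct. So each term of $c_\rho(E_\rho,S)$ is at most $2^{35}|\Lambda|$. It follows that

$$
\sum_\rho c_\rho(E^S_\rho,S)=O(\mu(E)). \tag{8}
$$

Summing over the $K$ layers completes the proof. □

**Proof of Theorem 1(iii).** We have $L_2(E(i)),L_3(E(i))\le\bar f_i$ and $P_2(E),P_3(E)\le\min\{N,n\}$. If $\bar N\le n^2$, then (3) bounds the cost of $\mathcal G_0$ by $2N\min\{N,n\}+\bar N^2\le2\Phi$. Otherwise $N>n$, and the cost is at most $\sum_i(nf_i+n^2\bar f_i+N_i)=\Phi$.

For the lower bound, first note that $\mu(E)=\Omega(m^2)$ for every pattern. To see this, take one triple from each $A_i$ and put unit masses on the pairs of these triples. Every route has a tag containing both constraint indices, so Lemma A.2 applies with $\Delta=1$.

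This settles the case $n\le2$. It also lets us ignore the constraints with $f_i=1$. Indeed, $\Phi=O(\Phi'+m^2)$, where $\Phi'$ is formed from the remaining counts. The ignored constraints can be given arbitrary diagonal entries, on which no mass will be placed. So assume that $n\ge3$ and that all $f_i\ge2$.

The edges of the complete graph on $\{1,\dots,n\}$ split into the $n$ matchings defined by $\alpha+\beta\equiv c\pmod n$. Each has at least $n/4$ edges. List the edges matching by matching, and repeat the list periodically. Among any $\ell$ consecutive terms, a given vertex occurs at most $4\ell/n+2$ times.

Given integers $\ell_i\le\ell_i^{\max}:=\min\{\lfloor f_i/2\rfloor,\binom n2\}$, deal consecutive segments of these lengths to $A_1,A_2,\dots$. Let $E'$ be the resulting set of triples, with both orientations of every edge. It extends to a symmetric pattern $E$ with exactly the prescribed counts: add edges until $A_i$ has $\ell_i^{\max}$ of them, and then add $f_i-2\ell_i^{\max}\le n$ diagonal entries.

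*First choice: $\ell_i=\ell_i^{\max}$.* Here $E'$ contains between $f_i/2$ and $f_i$ triples of $A_i$. Every 2-plane and 3-plane contains at most $2N/n+2$ triples of $E'$. By (6),

$$\mu(E)=\Omega(N\min\{N,n\}).$$

Now put mass $1/\max\{f_i,f_j\}$ on each pair of triples of $E'$ belonging to $A_i$ and $A_j$. The total mass is at least $\frac14\sum_{i,j}\min\{f_i,f_j\}\ge\frac14\sum_iif_i$. If $p=1$, each first tag carries mass at most 1. If $q=1$, so does each last tag. A 2-line or 3-line of $A_i$ contains at most $2f_i/n+2\le4\sqrt{f_i}$ triples of $E'$, so each middle tag of the other two routes carries mass at most 16. Lemma A.2 gives

$$\mu(E)=\Omega\Big(\sum_iif_i\Big).$$

*Second choice: $\ell_i=\lfloor\bar f_i/2\rfloor$.* Here $|E'|\ge\bar N/2$. Every 2-line and 3-line contains at most 4 triples of $E'$, and every 1-line at most $2\bar N/n^2+1$. Put unit masses on $E'\times E'$. At most one direction of a route equals 1, so each middle tag carries mass $O(\bar N/n^2+1)$. Lemma A.2 gives

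$$\mu(E)=\Omega(\bar N\min\{\bar N,n^2\}).$$

Each of the three terms of $\Phi$ is thus matched by one of the two patterns. So one of them has $\mu(E)=\Omega(\Phi)$. □

**Proof of Theorem 2.** The examples are those of Sections 4.1 and 4.2. We prove the upper bounds.

(i) We first show that $|S|P_1(S)=O(\mu(E))$ for every layer $S$. For some route $\rho=(p,q)$, the set $Q=S\cap E^S_\rho$ has at least $|S|/6$ elements. By (8), $c_\rho(Q,S)=O(\mu(E))$.

If $p=1$ or $q=1$, the claim follows from (3) and Lemma A.4. Otherwise $\{p,q\}=\{2,3\}$. Let $k$ be the vector of the layer. Every 1-plane meeting $S$ contains at least $2^{k_2+k_3}$ of its triples: it contains a 2-line with at least $2^{k_2}$ of them, and these lie on distinct 3-lines with at least $2^{k_3}$ each. By Lemma A.4,

$$L_p(Q)L_q(S)\ge2^{-70}\,2^{-k_2-k_3}|S|^2\ge2^{-70}|S|P_1(S),$$

which proves the claim.

Let $f_i^S$ be the number of triples of $A_i$ in the layer $S$. Since $\min$ is subadditive in each nonnegative argument,

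$$
\sum_iN_i\le\sum_{i,j}\min\{f_i,f_j\}\le\sum_{S,S'}\sum_{i,j}\min\{f^S_i,f_j^{S'}\}\le\sum_{S,S'}\min\{|S|P_1(S'),\,|S'|P_1(S)\}.
$$

Bound each minimum on the right by the geometric mean of its arguments. The claim then gives $\sum_iN_i=O(K^2\mu(E))$. By (2), $d_*=O(n\sum_iN_i)=O(n\lambda^{12}\mu(E))$.

(ii) We use (2) and $\sum_iN_i=\sum_iif_i\le\Phi$. If $\bar N>n^2$, then

$$\min\{n^3,\bar f_iN_i\}\le\sqrt{n^3\bar f_iN_i}\le\sqrt n\,(n^2\bar f_i+N_i),$$

and these bounds sum to at most $\sqrt n\,\Phi$.

Suppose that $\bar N\le n^2$. Indices with $f_i\le n$ have $N_i\le\bar N$, so their minima sum to at most $\bar N^2\le\Phi$. There are at most $\bar N/n$ other indices, and if there are any, then $N>n$. Each contributes at most $\sqrt{n^3\cdot nN}$. Together they contribute at most

$$\sqrt n\,\bar N\sqrt{nN}\le\sqrt n\,(\bar N^2+nN)\le\sqrt n\,\Phi.\qquad\square$$
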